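# Dueling Bandits on Arbitrary Pareto Fronts: A Square-Root Law for Convex Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive multi-objective optimization asks a decision-maker (DM) to compare solutions until her preferred one is found. We study how many comparisons this takes for a fixed number $m\ge2$ of objectives, when the population has arbitrary size and shape and only its members may be compared.

Suppose the DM's unknown loss is monotone, convex and Lipschitz, and her winning margins are of order $\kappa>0$ in the loss gaps, with known constants. The case $\kappa=1$ includes Bradley–Terry feedback. Then $\tilde\Theta(\varepsilon^{-(m-1)/2-2\kappa})$ duels are necessary and sufficient, in the worst case, to find an $\varepsilon$-optimal solution. For $\kappa=1$ the minimax regret is $\tilde\Theta(T^{(m+1)/(m+3)})$. The algorithm uses anisotropic clusters, whose number is the square root of that needed to cover a front by Euclidean clusters.

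For an error-free DM with a monotone, locally nonsatiated, quasiconvex loss, we show that $\tilde O(\varepsilon^{-m/2})$ duels suffice. We also show that $\Omega(\varepsilon^{-m/2+1/4+1/(4m-4)})$ are needed, even for convex Lipschitz losses. Hence for $m\ge3$ and small $\kappa$, a noisy DM needs polynomially fewer duels than one who never errs.

## 1 Introduction

Multi-objective optimization (MO) ends with a choice. An optimizer produces many incomparable trade-offs, and a human must select a solution of interest (SOI). Preference-based evolutionary MO (PBEMO) supports this choice by showing her pairs of solutions. Evolutionary algorithms can handle concave, disconnected and discrete Pareto fronts, so a theory of PBEMO should cover those fronts too.

Huang, Wang and Li [1] treat consultation as a dueling bandit whose arms are $K$ Euclidean clusters of the population. They give an $O(K^2\log T)$ regret bound under a tight-clustering assumption. They also name two unresolved issues.

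- The guarantee concerns the best **cluster**. It does not identify the best **solution**, and treating all $N$ solutions as unrelated arms takes $\Omega(N)$ duels.
- There is no principled way to form the clusters or choose their number. Clusters of diameter $\varepsilon$ are safe for a Lipschitz loss, but a front may need $\varepsilon^{-(m-1)}$ of them.

We address both issues for convex preferences, the classical nonparametric assumption of multi-criterion decision-making [2]. Convex optimization methods do not apply directly, because a point between two solutions need not be a solution. Our contributions are as follows.

- For stochastic feedback, we construct a `consultation` module whose clusters adapt to the convex hull of the surviving solutions. It needs only $O(\varepsilon^{-(m-1)/2})$ clusters at accuracy $\varepsilon$. Its sample complexity and regret are independent of $N$ (Theorem 3.3) and minimax optimal up to logarithms (Theorem 4.1).
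- For error-free ordinal feedback, we give a `preference elicitation` module based on the convex cones of [2], and prove that $\tilde O(\varepsilon^{-m/2})$ duels suffice (Theorem 3.6). We know of no earlier worst-case bound of this kind for cone methods.
- We prove that ordinal feedback cannot attain the exponent $(m-1)/2$ when $m\ge3$ (Theorem 4.2). With three objectives it needs $\Omega(\varepsilon^{-9/8})$ duels.

The ordinal upper and lower bounds do not meet. Their exponents differ by $\frac14+\frac1{4(m-1)}$.

## 2 Preliminaries

### 2.1 Multi-Objective Optimization Problem

We minimize $m\ge2$ objectives scaled to $[0,1]$, and identify each solution with its objective vector. The `optimization` module supplies a finite population $\mathcal S\subset[0,1]^m$ of size $N$. Our upper bounds hold for every such set. Our lower bounds use non-dominated sets.

The DM has an unknown loss $U:\mathbb R^m\to\mathbb R$. Fix a minimizer $x^\star$ of $U$ on $\mathcal S$ and put $U^\star=U(x^\star)$. A solution $x$ is *$\varepsilon$-optimal* if $U(x)\le U^\star+\varepsilon$.

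Throughout, $d=m-1$, the norm $|\cdot|$ is Euclidean, and $\mathbf 1=(1,\dots,1)$. We take $\varepsilon,\delta\in(0,\frac12]$. Constants in asymptotic notation may depend on $m$ and on the parameters $a,b,\kappa$ below, but never on $\mathcal S$ or $U$.

### 2.2 Preference Learning as Dueling Bandits

In a duel the learner picks $x,y\in\mathcal S$. Independently of the past, the DM prefers $x$ with probability $\frac12+P(x,y)$, where $P(x,y)=-P(y,x)$.

**Definition 2.1.** The regret of the duels $(x_t,y_t)_{t\le T}$ is
$$R_T=\tfrac12\sum_{t=1}^T\big(P(x^\star,x_t)+P(x^\star,y_t)\big).$$

This is the usual margin regret against the best solution [3]. It differs from the cluster-level Copeland regret of [1].

## 3 Proposed Method

### 3.1 Consultation Module

The module takes a confidence level $\delta$ and parameters $0<a\le b$ and $\kappa>0$ describing the DM's reliability. It maintains an active set, starting from $\mathcal A_0=\mathcal S$. In session $r=0,1,\dots$ put
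$$\Delta_r=2^{-r},\qquad \delta_r=\delta\,2^{-r-2},\qquad \tau_r=a(\Delta_r/4)^\kappa,\qquad \lambda=\tfrac1{20}\big(\tfrac a{4b}\big)^{1/\kappa}.$$

**Step 1: Cluster the active set by extrapolation.** Let $Q_r=\operatorname{conv}(\mathcal A_r)+[-\Delta_r,\Delta_r]^m$. Call $x,y\in\mathcal A_r$ *close* if
$$x+(x-y)/\lambda\in Q_r\quad\text{and}\quad y+(y-x)/\lambda\in Q_r.$$
Greedily choose a maximal set of pairwise non-close *representatives*, and let $K_r$ be their number. Assign every other active solution to a representative close to it. Closeness can be tested by linear programming.

**Step 2: Duel the representatives.**

- **Step 2.1.** Run a knockout tournament, with a bye when needed. A match in round $s$ is decided by the majority of $\lceil\log(2^s/\delta_r)/(2a^2\xi_s^{2\kappa})\rceil$ duels, where $\xi_s=\lambda\Delta_r/(s(s+1))$. Call the champion $z_r$.
- **Step 2.2.** For every other representative $y$, estimate $P(z_r,y)$ from $\lceil8\tau_r^{-2}\log(2K_r/\delta_r)\rceil$ fresh duels.

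**Step 3: Keep the competitive clusters.** The set $\mathcal A_{r+1}$ consists of the champion's cluster and all clusters whose estimate is at most $\tau_r/2$.

The module stops when $\Delta_r\le\varepsilon$ or one solution remains, and returns any active solution.

**Remark 1.** Two solutions share a cluster when the segment joining them can be extended far inside $Q_r$. The loss is nearly optimal at both and is bounded above on $Q_r$, so convexity forces it to be almost constant on the segment. On a spherical front the clusters have width about $\sqrt{\Delta_r}$.

**Theoretical Analysis.** We make two assumptions.

**Assumption 3.1 (Convex loss).** $U$ is convex, nondecreasing in each coordinate, and $1$-Lipschitz for $\|\cdot\|_\infty$.

**Assumption 3.2 (Margins of order $\kappa$).** For all $x,y\in\mathcal S$, we have $P(x,y)\le b\,(U(y)-U^\star)^\kappa$. If $U(x)<U(y)$, then also $P(x,y)\ge a\,(U(y)-U(x))^\kappa$.

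No link function is required. With $\kappa=1$, Assumption 3.2 covers every unknown link whose slope on $[0,1]$ lies in $[a,b]$, including the Bradley–Terry and Thurstone models.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, the following hold for every population.*

1. *With probability at least $1-\delta$, every $\mathcal A_r$ contains $x^\star$ and consists of $\Delta_r$-optimal solutions.*
2. *Session $r$ uses $O(K_r\Delta_r^{-2\kappa}\log(1/\delta_r))$ duels. If $D_r$ is the $\ell_\infty$-diameter of $\mathcal A_r$, then for an absolute constant $C$,*
$$K_r\le\min\Big\{|\mathcal A_r|,\ (C/\lambda)^m\,(1+D_r/\Delta_r)^{(m-1)/2}\Big\}.$$
3. *With probability at least $1-\delta$ the module returns an $\varepsilon$-optimal solution. It uses*
$$O\Big(\varepsilon^{-\frac{m-1}2-2\kappa}\log\frac1{\varepsilon\delta}\Big)\ \text{duels}.$$
4. *Run the module for $T\ge2$ duels with $\delta=1/T$ and no accuracy threshold, letting a lone survivor duel itself. Then*
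$$\mathbb E R_T=O\Big(T\,\big(\tfrac{\log T}{T}\big)^{\frac{2\kappa}{m-1+4\kappa}}\Big).$$

The proof is in Appendix B.2.

**Remark 2.** If $x^\star$ is unique and $\varepsilon$ is below the smallest positive loss gap, the module identifies $x^\star$ exactly. The guarantee also extends beyond the population. If every feasible $y$ has some $x\in\mathcal S$ with $x\le y+\varepsilon\mathbf 1$, then an $\varepsilon$-optimal output is $2\varepsilon$-optimal for the whole MO problem.

**Remark 3.** For $\kappa=1$, Lipschitz discretization of a $d$-dimensional front [4] gives $\varepsilon^{-(m+1)}$ duels and regret $T^{m/(m+1)}$, up to logarithms. Theorem 3.3 gives $\varepsilon^{-(m+3)/2}$ and $T^{(m+1)/(m+3)}$.

### 3.2 Preference Elicitation Module

Step 3 reads the size of a loss gap from the DM's error rate. A DM who never errs reveals only an order. We now treat that case, under a purely ordinal assumption.

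**Assumption 3.4 (Ordinal convexity).** $U$ is quasiconvex and nondecreasing in each coordinate, and $U(x+t\mathbf 1)>U(x)$ for all $x$ and all $t>0$. A duel reports the sign of $U(x)-U(y)$, possibly zero.

**What does a ranking say about unseen solutions?** Sort a sample as $x_1,x_2,\dots$ from best to worst, breaking ties by a fixed order on $\mathcal S$. A *witness* for $(x_j,y)$ is a weight vector $w\ge0$ with $w\cdot\mathbf 1=1$ such that
$$w\cdot x_j\ge w\cdot x_i\ \text{ for all } i<j,\qquad w\cdot x_j\ge w\cdot y+\varepsilon.\tag{1}$$
The sample *rules out* $y$ if some pair $(x_j,y)$ has no witness. In that case $U(x_j)<U(y+\varepsilon\mathbf 1)$. This is the cone test of [2], with a tolerance.

**How long can the test remain ineffective?** Call $x_1,\dots,x_k$ *$\varepsilon$-irreducible* if $(x_j,x_l)$ has a witness for all $j\ne l$. The following bound is our main geometric result.

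**Theorem 3.5.** *Every $\varepsilon$-irreducible sequence in $[0,1]^m$ has length at most $C_m\varepsilon^{-m/2}$, where $C_m$ depends only on $m$.*

**When can the consultation end?** Keep one solution from each cell of a grid of side $\varepsilon$, and put $L=\lceil C_m\varepsilon^{-m/2}\rceil$. Then repeat the following until nothing remains.

1. Sort a uniformly random set of $2L$ remaining solutions, or all of them if fewer remain.
2. Update the best solution seen so far.
3. Discard the sample and everything it rules out.

**Theorem 3.6.** *Under Assumption 3.4, this procedure always returns $\hat x$ with $U(\hat x)\le U(y+2\varepsilon\mathbf 1)$ for all $y\in\mathcal S$. It uses $O(\varepsilon^{-m/2}\log^2(1/\varepsilon))$ duels in expectation.*

The proofs are in Appendices B.3 and B.4. If $U$ is $1$-Lipschitz for $\|\cdot\|_\infty$, then $\hat x$ is $2\varepsilon$-optimal.

## 4 Lower Bounds

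The following bounds hold for all randomized algorithms, for small enough $\varepsilon$ and large enough $T$.

**Theorem 4.1.** *Fix $m\ge2$, $0<a\le b$ and $\kappa>0$, and consider all DMs satisfying Assumptions 3.1 and 3.2. For each $\varepsilon$ there is a non-dominated population on which finding an $\varepsilon$-optimal solution with probability $2/3$ requires $\Omega(\varepsilon^{-(m-1)/2-2\kappa})$ duels. For each $T$ there is one on which every algorithm has worst-case expected regret $\Omega(T^{1-2\kappa/(m-1+4\kappa)})$.*

Letting $\kappa\to0$ suggests the exponent $(m-1)/2$ for an error-free DM. For $m\ge3$ this is false.

**Theorem 4.2.** *Fix $m\ge2$ and consider error-free DMs satisfying both Assumptions 3.1 and 3.4. For each $\varepsilon$ there is a non-dominated population on which finding an $\varepsilon$-optimal solution with probability $2/3$ requires*
$$\Omega\Big(\varepsilon^{-\frac{m-1}2-\frac{m-2}{4(m-1)}}\Big)\ \text{duels}.$$

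The proofs are in Appendices B.5 and B.6. Comparing Theorems 3.3 and 4.2 gives the following.

**Corollary 4.3.** *Let $m\ge3$ and $0<\kappa<\frac{m-2}{8(m-1)}$. Under Assumption 3.1, the worst-case number of duels with margins of order $\kappa$ is polynomially smaller, as $\varepsilon\to0$, than with error-free answers.*

## 5 Limitations

- The exact ordinal exponent remains open. For $m=3$ it lies in $[9/8,3/2]$. For $m=2$ it lies in $[1/2,1]$, and Theorem 3.6 does not improve on a grid.
- The bounds are meant for fixed $m$. The constants grow at least exponentially with $m$ and $1/\kappa$. Corollary 4.3 is asymptotic and does not cover Bradley–Terry feedback.
- Theorem 3.3 needs valid values of $a,b,\kappa$.
- We count duels, and do not bound the objective evaluations needed to generate the population. We report no experiments.

## 6 Conclusion

Convex preferences reduce the DM's workload even when the Pareto front has no convexity. With margins of order $\kappa$, clustering by extrapolation halves the exponent in the number of clusters, which is optimal. With ordinal answers, cone elimination retains most of this gain, but from three objectives onward part of it is provably lost.

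## Appendix A Related Works

### A.1 Preference learning in MO

Cone elimination for quasiconcave value functions is due to [2]. For linear losses, comparisons within an arbitrary point set are studied in [9, 10]. The sampling argument in Appendix B.4 comes from [8, 9]. Our addition is Theorem 3.5, which bounds the sample size this argument needs for all convex preferences.

### A.2 Bandit algorithms

Identification among unrelated arms is studied in [14], and Lipschitz dueling bandits in [15]. Comparison-based convex optimization [11, 12, 13] has far better dependence on dimension, but it queries freely in a convex domain. Power-law margins appear in [11, 12]. Our knockout with shrinking tolerances follows [16], and the change of measure in Appendix B.5 follows [17].

### A.3 Convex approximation

The exponent $(m-1)/2$ is classical in polytope approximation [6]. Coverings whose doubled members stay near a convex body are used for lattice problems in [5, 7], and we rely on the covering theorem of [5]. The smoothing in Appendix B.3 is a functional form of Dudley's device of enlarging a body by a ball. The multiscale ordering in Appendix B.6 is related in spirit to constructions of point sets with many convex layers [18].

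## Appendix B Derivation and Theoretical Analysis

### B.1 The covering theorem

We use the following theorem of Arya, da Fonseca and Mount [5]. Let $K\subset\mathbb R^m$, $m\ge2$, be a convex body with centroid at the origin, and let $0<t\le1$. Then $K$ can be covered by $2^{O(m)}t^{-(m-1)/2}$ centrally symmetric convex bodies, each of which lies in $(1+t)K$ after being doubled about its center.

**Lemma B.1.** *Let $X\subset\mathbb R^m$ be compact and convex with $\ell_\infty$-diameter at most $D$, and let $0<\Delta\le D$. Then $X$ is covered by $2^{O(m)}(D/\Delta)^{(m-1)/2}$ sets $z+B$, where each $B$ is an origin-symmetric convex body and $z+2B\subset X+[-\Delta,\Delta]^m$.*

*Proof.* The body $K=X+[-\Delta/4,\Delta/4]^m$ has diameter at most $3D/2$. Place its centroid at the origin and take $t=\Delta/(2D)$. Then $(1+t)K\subset K+[-3\Delta/4,3\Delta/4]^m$, and the theorem applies. ∎

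### B.2 Proof of Theorem 3.3

**Number of clusters.** Apply Lemma B.1 to $\operatorname{conv}(\mathcal A_r)$ with $\Delta=\Delta_r$ and $D=\max\{D_r,\Delta_r\}$. By the standard volume bound, each set $z+B$ is covered by $(1+4/\lambda)^m$ translates of $(\lambda/2)B$.

Suppose active points $x,y\in z+B$ lie in the same translate. Then $x-y\in\lambda B$, so $x+(x-y)/\lambda\in z+2B\subset Q_r$, and likewise with $x,y$ exchanged. Thus $x$ and $y$ are close, and each piece holds at most one representative. This proves the bound on $K_r$.

**Number of duels.** Round $s$ of the knockout has at most $K_r2^{1-s}$ matches. The series $\sum_s2^{-s}s^{4\kappa+1}$ converges, and $\log K_r=O(r+1)$. Hence both parts of Step 2 use $O(K_r\Delta_r^{-2\kappa}\log(1/\delta_r))$ duels. This proves item 2.

**Clusters are homogeneous.** We prove item 1 by induction. It holds for $r=0$ by the Lipschitz condition. Assume it for $r$ and write $\Delta=\Delta_r$. Convexity and the Lipschitz condition give $U\le U^\star+2\Delta$ on $Q_r$.

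Let $x,y$ be close and put $v=x+(x-y)/\lambda$. Then $(1+\lambda)x=y+\lambda v$, so convexity gives
$$U(x)-U(y)\le\lambda\big(U(v)-U(x)\big)\le2\lambda\Delta.$$
The last step uses $U(x)\ge U^\star$, which holds because $x\in\mathcal S$. By symmetry,
$$|U(x)-U(y)|\le2\lambda\Delta.\tag{2}$$

**The champion is good.** In round $s$, consider a remaining representative of least loss. If its opponent is worse by more than $\xi_s$, Hoeffding's inequality shows that it loses the match with probability at most $2^{-s}\delta_r$. So, with probability at least $1-\delta_r$, the least remaining loss rises by at most $\sum_s\xi_s\le\lambda\Delta$ in total.

By (2), the representative $y^\star$ of $x^\star$ satisfies $U(y^\star)\le U^\star+2\lambda\Delta$. Therefore $U(z_r)\le U^\star+3\lambda\Delta$.

**Elimination is correct.** With probability at least $1-\delta_r$, every estimate in Step 2.2 has error at most $\tau_r/4$. By Assumption 3.2 and the choice of $\lambda$,
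$$P(z_r,y^\star)\le b(2\lambda\Delta)^\kappa\le\tau_r/4.$$
So $x^\star$ survives.

A surviving representative $y$ has $P(z_r,y)\le3\tau_r/4$, which forces $U(y)-U(z_r)<\Delta/4$. By (2), every member of its cluster has loss at most $U^\star+5\lambda\Delta+\Delta/4\le U^\star+\Delta/2$. This completes the induction. The total failure probability is at most $\sum_r2\delta_r=\delta$.

**Items 3 and 4.** Summing item 2 over sessions with $\Delta_r>\varepsilon$ gives item 3.

On the event of item 1, a duel in session $r$ has regret at most $b\Delta_r^\kappa$. Put $\bar\Delta=(\log T/T)^{2/(d+4\kappa)}$. Sessions with $\Delta_r\ge\bar\Delta$ contribute $O(\bar\Delta^{-d/2-\kappa}\log T)=O(T\bar\Delta^\kappa)$. Later sessions contribute at most $bT\bar\Delta^\kappa$. The failure event contributes at most $1$ in expectation. ∎

### B.3 Proof of Theorem 3.5

Let $x_1,\dots,x_k$ be $\varepsilon$-irreducible. Represent weight vectors by their first $d$ coordinates, which range over a simplex $W\subset[0,1]^d$. The weighted sum of $x_j$ is then an affine function $\ell_j$ on $\mathbb R^d$. It takes values in $[0,1]$ on $W$, and its slopes lie in $[-1,1]$. Put $h=\max_j\ell_j$ and $\eta=\varepsilon/m$.

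**Step 1: Each function exceeds all its predecessors somewhere.** We claim that there is $w_j\in W$ with
$$\ell_j(w_j)\ge\ell_i(w_j)+\eta\quad\text{for all } i<j.\tag{3}$$
Take any $m$ or fewer indices $i<j$, and average the witnesses for the pairs $(x_j,x_i)$. By (1), the average satisfies (3) for those indices. Helly's theorem in $\mathbb R^{m-1}$ proves the claim.

Choose a *leader* $l(j)$ with $\ell_{l(j)}(w_j)=h(w_j)$, and define the gap $\gamma_j=h(w_j)-\ell_j(w_j)\in[0,1]$.

**Step 2: Group the indices.** Class $0$ consists of the indices with $\gamma_j\le\eta$. For $s\ge1$, class $s$ consists of those with $2^{s-1}\eta<\gamma_j\le2^s\eta$. Fix a nonempty class $s$ and put $\gamma=2^s\eta\le2$.

Apply Lemma B.1, with $D=1$ and $\Delta=\gamma/2$, to
$$X=\{(w,t):w\in W,\ h(w)\le t\le1\}\subset[0,1]^m.$$
Assign each $j$ in the class to a set $z+B$ containing $(w_j,h(w_j))$. This gives $O(\gamma^{-d/2})$ groups. Fix one group.

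**Step 3: Normalize the group.** For every index $i$, the affine function
$$\varphi_i(w,t)=t-\ell_i(w)+m\gamma/2$$
is nonnegative on $X+[-\gamma/2,\gamma/2]^m$, and hence on $z+2B$. Nonnegativity and the symmetry of $B$ imply
$$\varphi_i\ge\varphi_i(z)/2\ \text{ on } z+B,\qquad \varphi_i\le2\varphi_i(z)\ \text{ on } z+2B.$$

If $j$ is in the group and $i\in\{j,l(j)\}$, then $\varphi_i(w_j,h(w_j))\le\gamma+m\gamma/2\le m\gamma$. So $0\le\varphi_i\le4m\gamma$ on $z+2B$. It follows that any two functions $\ell_i$ belonging to members or their leaders differ by at most $4m\gamma$ on the projection $E$ of $z+B$ to $\mathbb R^d$.

By John's theorem, choose affine coordinates on $\mathbb R^d$ in which $E$ contains the unit ball and lies in the ball of radius $\sqrt d$, both centered at the origin. Fix a member $j_0$ and put $\psi_i=(\ell_i-\ell_{j_0})/\gamma$. Then $|w_j|\le\sqrt d$ for all members. For members and leaders, each $\psi_i$ and each difference $\psi_i-\psi_{i'}$ is bounded by $4m$ on the unit ball. Their gradients therefore have norm at most $4m$.

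**Step 4: The advantage persists along a segment.** Put $\rho=\eta/\gamma\le1$. For each member $j$ we find a set $I_j$ such that
$$\psi_j\ge\psi_i+\rho/2\ \text{ on } I_j\quad\text{for all members } i<j.\tag{4}$$

If $s=0$, then $\rho=1$ and we take $I_j=\{w_j\}$.

If $s\ge1$, then $l(j)\neq j$. Let $w'$ be a witness for $(x_j,x_{l(j)})$. The function $\psi_{l(j)}-\psi_j$ exceeds $1/2$ at $w_j$ and is negative at $w'$. Hence $|w'-w_j|\ge1/(8m)$. Let $I_j$ be the segment of length $1/(16m)$ from $w_j$ toward $w'$. For $i<j$, the function $\psi_j-\psi_i$ is at least $\rho$ at $w_j$ and nonnegative at $w'$. This gives (4).

In both cases, the $\sqrt{\rho/2}$-neighborhood of $I_j$ has volume $\Omega(\rho^{(d-1)/2})$.

**Step 5: Count by smoothing.** Renumber the members $1,2,\dots$ in order, let $g_j=\nabla\psi_j$, and define
$$G_j(u)=\min_{w\in\mathbb R^d}\Big\{\max_{i\le j}\psi_i(w)+\tfrac12|w-u|^2\Big\}.$$
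These functions are nondecreasing in $j$. Let $j\ge2$ and $u=w+g_j+v$, with $w\in I_j$ and $|v|^2\le\rho/2$. Keeping only $\psi_j$ in the maximum gives
$$G_j(u)\ge\psi_j(u)-\tfrac12|g_j|^2=\psi_j(w)+\tfrac12|g_j|^2+g_j\cdot v.$$
Using $w$ as a candidate in the minimum, together with (4), gives
$$G_{j-1}(u)\le\psi_j(w)-\rho/2+\tfrac12|g_j+v|^2.$$
Hence $G_j(u)-G_{j-1}(u)\ge\rho/4$.

All such $u$ lie in the ball of radius $7m$, where every $G_j$ is bounded in absolute value by a constant depending only on $m$. Each member after the first raises the integral of $G_j$ over this ball by $\Omega(\rho\cdot\rho^{(d-1)/2})=\Omega(\rho^{m/2})$. So the group has $O((\gamma/\eta)^{m/2})$ members.

Summing over groups and over $\gamma=2^s\eta\le2$ gives
$$k=O\Big(\sum_\gamma\gamma^{-(m-1)/2}(\gamma/\eta)^{m/2}\Big)=O\Big(\eta^{-m/2}\sum_\gamma\sqrt\gamma\Big)=O(\varepsilon^{-m/2}).\qquad∎$$

### B.4 Proof of Theorem 3.6

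**Correctness.** Suppose $(x_j,y)$ has no witness. By the minimax theorem, some convex combination $z$ of $x_1,\dots,x_{j-1}$ and $y+\varepsilon\mathbf 1$ satisfies $z\ge x_j+t\mathbf 1$ for some $t>0$. Assumption 3.4 gives
$$U(x_j)<U(z)\le\max\{U(x_1),\dots,U(x_{j-1}),U(y+\varepsilon\mathbf 1)\}.$$
The sample is sorted, so $U(x_j)<U(y+\varepsilon\mathbf 1)$.

Thus $U(\hat x)\le U(y'+\varepsilon\mathbf 1)$ for every grid representative $y'$, whether sampled or ruled out. Every $y\in\mathcal S$ has a representative $y'\le y+\varepsilon\mathbf 1$, which proves the guarantee.

**Cost.** Take any set $Y$ of $2L+1$ remaining solutions. The elements $y\in Y$ not ruled out by $Y\setminus\{y\}$ form an $\varepsilon$-irreducible sequence when sorted. Indeed, for two such elements $x\neq y$, a witness for $(x,y)$ relative to $Y\setminus\{y\}$ satisfies every inequality in (1) relative to this subsequence. By Theorem 3.5 there are at most $L$ such elements.

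A random sample of size $2L$, together with a random unsampled solution, is a random set $Y$ with a uniformly marked element. The marked element therefore survives with probability below $1/2$. So each round at least halves the expected number of remaining solutions.

Initially there are $O(\varepsilon^{-m})$ of them, so the expected number of rounds is $O(\log(1/\varepsilon))$. Each round takes $O(L\log L)$ duels. ∎

### B.5 Proof of Theorem 4.1

For $u\in\{0,\frac1n,\dots,1\}^d$ let $x_u=(u,1-|u|^2/d)$. These $N=(n+1)^d$ points are non-dominated. For $(z,t)\in\mathbb R^d\times\mathbb R$ define
$$g_u(z,t)=\tfrac13\big(t-1+(2u\cdot z-|u|^2)/d\big).$$
Each $g_u$ is nondecreasing and $1$-Lipschitz for $\|\cdot\|_\infty$, and $g_u(x_{u'})=-|u-u'|^2/(3d)$.

Put $\gamma=1/(3dn^2)$. For a grid point $v$, the loss $U_v=\max_{u\ne v}g_u$ equals $-\gamma$ at $x_v$ and $0$ at every other solution. Let $x_v$ beat every other solution with margin $\mu=a\gamma^\kappa$, and let all other duels be fair. Take $n$ large enough that $\mu\le1/4$ and $N\ge8$. Assumptions 3.1 and 3.2 hold.

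Let $\mathbb P_0$ be the law of $T$ duels when all are fair, and let $T_v$ count the duels involving $x_v$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le4\mu^2\,\mathbb E_0T_v$, and $\sum_vT_v\le2T$. By Pinsker's and Jensen's inequalities, any statistics $Z_v\in[0,1]$ satisfy
$$\frac1N\sum_v\mathbb E_vZ_v\le\frac1N\sum_v\mathbb E_0Z_v+2\mu\sqrt{T/N}.\tag{5}$$

For identification, take the largest $n$ with $\gamma>\varepsilon$, and let $Z_v$ indicate that the output is $x_v$. Success probability $2/3$ and (5) force $T\ge N/(16\mu^2)=\Omega(\varepsilon^{-d/2-2\kappa})$.

For regret, take the least admissible $n$ with $N\ge64\mu^2T$, so that $n=\Theta(T^{1/(d+4\kappa)})$. With $Z_v=T_v/T$, the right side of (5) is at most $1/2$. Some $v$ therefore has $\mathbb E_vR_T\ge\mu T/2$, which is the claimed bound. ∎

### B.6 Proof of Theorem 4.2

It suffices to construct a population of the claimed size $N$, with a loss $U_y$ for each member $y$, such that:

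- **(i)** $y$ is the only $\varepsilon$-optimal solution for $U_y$;
- **(ii)** duels not involving $y$ are answered by one fixed rule that does not depend on $y$.

Indeed, against the fixed rule, an algorithm with $T$ duels queries or outputs at most $2T+1$ solutions. For uniformly random $y$, it therefore succeeds with probability at most $(2T+1)/N$. Since the losses are nondecreasing, (i) also makes the population non-dominated.

For $m=2$, the losses of Appendix B.5 have these properties. Now let $d\ge2$. We place cells on a paraboloid and put a smaller paraboloid inside each cell. The cells are staggered so that lowering one point changes other losses without changing their order.

**Cells.** For a large integer $k$ put
$$M=k^2,\qquad n=(2M)^d,\qquad \beta=\tfrac1{8d},\qquad \sigma=\beta^2.$$
A cell is specified by digits $\alpha_1,\dots,\alpha_{d-1}\in\{0,\dots,M-1\}$ and $\alpha_d\in\{0,\dots,n-1\}$, and by a block $q\in\{0,\dots,n/M-1\}^{d-1}$. Its center is $p=(c,\theta/n)\in\mathbb R^d$, where
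$$c_i=2Mq_i+\alpha_i\quad(i<d),\qquad \theta=\sum_{i=1}^d(2M)^i\alpha_i.$$
There are $n^d$ cells. Distinct centers are at distance at least $1$, since they differ either in $c$ or only in $\alpha_d$.

If $\alpha\ne\alpha'$, then
$$|\theta-\theta'|\ge M\max\Big\{1,\ \max_{i<d}|\alpha_i-\alpha_i'|\Big\}.\tag{6}$$
To see this, let $i$ be the highest differing digit. The lower digits contribute less than $(2M)^i/2$, so $|\theta-\theta'|\ge(2M)^i|\alpha_i-\alpha'_i|/2$. This lower bound equals $M|\alpha_1-\alpha_1'|$ if $i=1$, and is at least $2M^2$ otherwise.

**Solutions.** For $e\in\{0,\dots,k-1\}^{d-1}$ define vectors in $\mathbb R^d$ by
$$\omega_e=\big(2\beta e/k,\ -\sigma|e|^2/n\big),\qquad \nu_e=(\beta k e,\ n).$$
Then $|\omega_e|\le1/4$ and $\nu_e\cdot(\omega_{e'}-\omega_e)=-\sigma|e-e'|^2$. Before rescaling, the population consists of the $N=n^dk^{d-1}$ points
$$x(p,e)=\big(p+\omega_e,\ -|p|^2-2p\cdot\omega_e\big)\in\mathbb R^d\times\mathbb R.$$

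**Three families of affine functions.** On $\mathbb R^d\times\mathbb R$ define
$$H(u,v)=nu_d,\qquad \pi_p(u,v)=v+2p\cdot u-|p|^2,\qquad A_{p,e}(u,v)=\pi_p(u,v)+\nu_e\cdot(u-p-\omega_e).$$
All are nondecreasing in each coordinate. Let $x'=x(p',e')$. First,
$$H(x')=\theta'-\sigma|e'|^2\in[\theta'-M/4,\ \theta'].\tag{7}$$
Second,
$$\pi_p(x')=-|p-p'|^2+2(p-p')\cdot\omega_{e'}\le-\tfrac12|p-p'|^2,\tag{8}$$
and $\pi_p(x')=0$ when $p'=p$. Third, by (8),
$$A_{p,e}(x')\le\theta'-\theta-\sigma|e-e'|^2+\sum_{i<d}\Big(\beta ke_i(c'_i-c_i)-\tfrac12(c'_i-c_i)^2\Big).$$

If $q_i'\ne q_i$, then $|c_i'-c_i|>M$ and the $i$-th summand is negative. Otherwise it is at most $\beta M|\alpha_i'-\alpha_i|$. By (6), the sum is at most $|\theta'-\theta|/8$. This also holds when $\alpha'=\alpha$. Hence
$$A_{p,e}(x')\le2\max\{\theta'-\theta,0\}-\sigma|e-e'|^2,\qquad A_{p,e}(x(p,e))=0.\tag{9}$$

**Losses.** For $y=x(p,e_0)$ with $p=(c,\theta/n)$, put
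$$F_y=\max\Big\{\max_{p'\ne p}\pi_{p'},\ \ \max_{e\ne e_0}A_{p,e},\ \ 4(H-\theta)-\sigma\Big\}.$$
By (7)–(9), $F_y(y)\le-\sigma$. We claim that every other solution $x'$ satisfies
$$F_y(x')=\max\{0,\ 4(H(x')-\theta)-\sigma\}.\tag{10}$$

One of the functions in the first two groups vanishes at $x'$, which gives "$\ge$".

For "$\le$", all the functions $\pi$ are nonpositive on the population by (8). If $\theta'\le\theta$, then $A_{p,e}(x')\le0$ by (9). If $\theta'>\theta$, then $\theta'-\theta\ge M$ by (6). So (7) and (9) give
$$4(H(x')-\theta)-\sigma\ge3(\theta'-\theta)-\sigma\ge2(\theta'-\theta)\ge A_{p,e}(x').$$
This proves (10).

Choose $\xi\in(0,1]$ so that $\xi H$ varies by at most $\sigma/2$ on the population. The function $F_y+\xi H$ is convex, nondecreasing, and strictly increasing in $u_d$. By (10), on the solutions other than $y$ it is a strictly increasing function of $H$. So it ranks them exactly as $H$ does, ties included, which is (ii). It also places $y$ at least $\sigma/2$ below every other solution.

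**Rescaling.** On the population, $u=O(n)$ and $v=O(n^2)$. The slopes of $F_y+\xi H$ are $O(n)$ in $u$ and at most $1$ in $v$. Translate, and divide $u$ by $\Theta(n)$ and $v$ by $\Theta(n^2)$, so that the population lies in $[0,1]^m$. Dividing the function by a suitable $\Theta(n^2)$ gives a loss $U_y$ satisfying Assumptions 3.1 and 3.4, with gap at least $c_mn^{-2}$ for some $c_m>0$.

Take the largest $k$ with $c_mn^{-2}>\varepsilon$. Then (i) holds, $n=\Theta(\varepsilon^{-1/2})$ and $k=\Theta(n^{1/(2d)})$. Therefore
$$N=n^dk^{d-1}=\Theta\Big(\varepsilon^{-\frac d2-\frac{d-1}{4d}}\Big).\qquad∎$$
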